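# Lower Bounds for Incremental Methods with Limited Storage or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider incremental methods for minimizing a sum of convex quadratic functions of $n$ variables. A method sees the whole of the component it visits and may perform any computation with it. Only the number of bits that it retains is restricted. We show that, for least squares in high dimension, no cyclic method with $o(n^2)$ bits of storage improves on the convergence ratio of the Chebyshev iteration. If the components are general convex quadratics and the order is chosen adaptively, then the rate of accelerated variance reduction cannot be improved. We also show that two processors must exchange order $n\sqrt\kappa/\ln^2\kappa$ bits to halve the distance to the solution of a problem with condition number $\kappa$, however many rounds they use. No oracle or linear span assumption is made.

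**Keywords** Incremental method · Lower bound · Storage · Communication complexity · Least squares · Condition number

## 1 Introduction

We are concerned with minimizing a sum of $m$ functions of $n$ variables when the functions are available one at a time. The incrementally updated gradient (IUG) methods of Tseng and Yun [1], which extend the method of Blatt, Hero, and Gauchman [2], converge linearly on such problems under an error bound. They keep a table of past gradients and allow a variable metric. Tseng and Yun suggest building the metric from past gradients to accelerate convergence, and they close by discussing the $O(mn)$ cost of the table. Both remarks lead to the same question: how much speed can storage buy?

The known lower bounds for finite sums do not answer it. They restrict a method to gradients, proximal points, or matrix-vector products, or they restrict the way its iterates are formed [3–8]. In regression, however, a method that visits a data point sees the entire component. It can sketch the data, build a preconditioner, or solve subproblems exactly. With room for the normal equations it finishes in one pass, whatever the condition number.

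Lower bounds in terms of bits are known in neighboring settings. Those in [9, 10] concern nonsmooth functions and a first-order oracle. Those in [11–13] concern a single pass over the data. Tsitsiklis and Luo [14] introduced the communication complexity of convex optimization; see also [15]. Their lower bounds grow with the dimension and the number of correct digits, but contain no power of the condition number. Quadratic communication is known to be necessary for regression when the conditioning is unrestricted [16, 17]. The closest work is that of Arjevani and Shamir [18]. They show that distributed methods need as many rounds as accelerated gradient descent if the iterates obey a linear span condition. Without that condition, they treat a single round.

In this paper, we obtain the accelerated rates as lower bounds for all methods whose storage is subquadratic in the dimension. For least squares in cyclic order, we find the optimal convergence ratio exactly; see Theorem 4.1. It is the same for a method that stores a few vectors as for one that stores any vanishing fraction of the data matrix. The proof also removes the span condition from the bound in [18] for unrelated strongly convex quadratics, under subquadratic communication; see Corollary 4.1. Adaptive orders are treated in Theorem 5.1. Theorem 6.1 determines, up to logarithmic factors, how the number of bits in the two-processor problem of [14] depends on the condition number. To our knowledge, none of these bounds was known for methods with unrestricted access to the components.

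Our examples start from the classical chain function [3], split between two components as in [18] and replicated as in [4–6]. We replace each variable by a block and put a random rotation on each link. The induction along the chain follows the pointer chasing argument of Nisan and Wigderson [19]; see also [20]. Section 6 uses the idea of round elimination [21]. The new ingredient is a transportation estimate. It shows that $o(d^2)$ bits about a $d\times d$ rotation say almost nothing about its action on a vector that has not yet been specified.

## 2 Problem Setting and Framework for Incremental Methods

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar or vector $Y$, we write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. A *random rotation* has the Haar distribution $\eta$ on $SO(d)$, where $d\ge4$. We denote by $\sigma$ the uniform distribution on the unit sphere of $\mathbb R^d$, and by $v_0$ a fixed point of that sphere.

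The distance $W(\mu,\mu')$ between two distributions is the least root mean square distance over all their couplings, measured in $\|\cdot\|$ for vectors and in $\|\cdot\|_F$ for matrices. For a distribution $\nu$ on the sphere, let
$$\delta(\nu):=W(\nu,\sigma).$$
Then $\delta\le2$, and $\delta^2$ is convex under mixtures. Relative entropy KL and mutual information $I$ are measured in nats.

We study the problem
$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x),\tag{1}$$
where each $f_i$ is a convex quadratic and $\nabla^2f$ is positive definite. This is a special case of the problem in [1], so our lower bounds also apply to its constrained and regularized form. Let $x^*$ be the solution, and let
$$\kappa(f):=\frac{\lambda_{\max}(\nabla^2f)}{\lambda_{\min}(\nabla^2f)},\qquad \bar\kappa(f):=\frac{\sum_i\|\nabla^2f_i\|}{\lambda_{\min}(\nabla^2f)}.$$
We allow every method of the following form, in which all maps are arbitrary measurable functions.

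**Algorithm 1**

**Step 1.** Fix positive integers $S$ and $V$. Draw a random seed $\xi$, independent of the data. Set $k=1$.

**Step 2.** Choose an index $i_k$ as a function of $\xi,s^1,\dots,s^{k-1}$. Visit $f_{i_k}$ and write a *record*
$$s^k=R_k(\xi,s^1,\dots,s^{k-1},f_{i_k})\in\{0,1\}^S.$$
If $k<V$, increase $k$ by 1 and repeat Step 2.

**Step 3.** Output a point $\hat x$ that is a function of $\xi$ and $\Pi:=(s^1,\dots,s^V)$.

We say that the method *has storage $S$* if each of these maps uses only the latest record, together with $\xi$, $k$, and the visited component. Work space during a visit is free. Only Theorem 4.1 uses this restriction. The other results limit the total number of bits $B:=SV$.

An IUG method whose gradients have $w$-bit entries fits Algorithm 1 with $S=nw$, for any choice of metric. Function values, proximal points, and sketches of the component Hessians are other possible records. With $S=1$, Algorithm 1 is a general communication protocol in which processor $i$ holds $f_i$.

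Each theorem below constructs a random instance of (1) that does not depend on the maps used by the method. We may therefore fix $\xi$ in the proofs. By averaging, each method also has a fixed instance on which the stated bound holds with the stated probability over $\xi$.

## 3 Properties of Records and Random Rotations

In this section, we estimate what the records reveal about a product of rotations held by different components. We make the following assumption.

**Assumption 3.1**

(a) *Each $f_i$ is determined by random data $\omega_i$, all of which may be read during a visit. The data $\omega_1,\dots,\omega_m$ are independent.*

(b) *$Q_1,\dots,Q_N$ are independent random rotations. Each $Q_j$ is a function of $\omega_{o(j)}$ for a fixed index $o(j)$, and $o(j)\ne o(j+1)$.*

We write $v_j:=Q_jv_{j-1}$ and $Q_{<j}:=(Q_1,\dots,Q_{j-1})$. The first lemma is the rectangle property of communication protocols [22].

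**Lemma 3.1** *For each list $\pi$, the event that the records begin with $\pi$ has the form $\bigcap_i\{\omega_i\in E_i\}$. Given this event and any subcollection of the $Q_j$, the data $\omega_1,\dots,\omega_m$ are independent.*

*Proof* The list $\pi$ determines which component is visited at each of its steps. Let $E_i$ be the set of data that reproduce the records at the visits to $i$. A product distribution remains a product after conditioning on a function of one factor. □

The group $SO(d)$ with the Frobenius metric has Ricci curvature $(d-2)/4$ [23, Chap. 5], and so do its powers. On a compact connected manifold with Ricci curvature at least $\rho>0$, the normalized volume satisfies $W^2\le(2/\rho)\,\mathrm{KL}$ for the geodesic distance [24]. Since that distance dominates the Frobenius distance, we have the following.

**Lemma 3.2** *For every $r\ge1$ and every distribution $\mu$ on $SO(d)^r$,*
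$$W(\mu,\eta^{\otimes r})^2\le\frac{16}{d}\,\mathrm{KL}(\mu\,\|\,\eta^{\otimes r}).$$

The next lemma describes one link of the chain. We denote by $\mu v$ the distribution of $Qv$ when $Q$ has distribution $\mu$.

**Lemma 3.3** *Let $\nu$ be a distribution on the sphere, let $\mu$ be a distribution on $SO(d)$, and let $\rho=W(\mu,\eta)$. Then, for every unit vector $u$,*
$$\Big(\int\langle u,v\rangle^2\,d\nu(v)\Big)^{1/2}\le\delta(\nu)+d^{-1/2},\tag{2}$$
*and*
$$\Big(\int\delta(\mu v)^2\,d\nu(v)\Big)^{1/2}\le\min\{1,\rho\}\,\delta(\nu)+\rho\,d^{-1/2}.\tag{3}$$

*Proof* If $\phi$ is 1-Lipschitz on the sphere, an optimal coupling of $\nu$ and $\sigma$ gives
$$\|\phi\|_{L^2(\nu)}\le\delta(\nu)+\|\phi\|_{L^2(\sigma)}.\tag{4}$$
Taking $\phi(v)=\langle u,v\rangle$ proves (2).

Now let $\phi(v)=\delta(\mu v)$, and let $(Q,Q')$ be an optimal coupling of $\mu$ and $\eta$. Since $Q'v$ is uniform,
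$$\phi(v)^2\le\langle v,Gv\rangle,\qquad G:=\mathbb E\,(Q-Q')^T(Q-Q'),\qquad \operatorname{tr}G=\rho^2.$$
Applying (2) to the eigenvectors of $G$ yields
$$\|\phi\|_{L^2(\nu)}\le\rho\,\big(\delta(\nu)+d^{-1/2}\big).$$
In particular, $\|\phi\|_{L^2(\sigma)}\le\rho d^{-1/2}$. Also, $W(\mu v,\mu v')\le\|v-v'\|$, so $\phi$ is 1-Lipschitz and (4) applies. The two estimates give (3). □

Set $\tau_0=0$. Let $\tau_j$ be the first $k$ with $\tau_{j-1}<k\le V$ and $i_k=o(j)$, and let $\tau_j=V+1$ if there is none. The *depth* $D$ is the number of $j\in\{1,\dots,N\}$ with $\tau_j\le V$. Successive matrix-vector products along these visits would produce $v_1,\dots,v_D$. The following result shows that no other use of the visits gets further unless $B$ is very large.

**Proposition 3.1** *Under Assumption 3.1, for every $j\in\{1,\dots,N\}$ and every unit vector $\hat v$ that is a function of $\Pi$,*
$$\big\|\mathbf 1_{\{D<j\}}\langle\hat v,v_j\rangle\big\|_{L^2}\le\frac{4\sqrt{NB}}{d}+\frac1{\sqrt d}.\tag{5}$$

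*Proof* Let $\Pi_j$ be the list of records with index less than $\tau_j$. Whether $\tau_j=k$ is decided by $s^1,\dots,s^{k-1}$. Hence, for each possible value $\pi$ of $\Pi_j$, the event $\{\Pi_j=\pi\}$ is the event that the records begin with $\pi$.

Let $\mathcal F_j$ be generated by $\Pi_j$ and $Q_{<j}$, and let $\mu_j$ be the distribution of $Q_j$ given $\mathcal F_j$. Then $\nu_j:=\mu_jv_{j-1}$ is the distribution of $v_j$ given $\mathcal F_j$. Put $w_j=\|\delta(\nu_j)\|_{L^2}$. Since $\Pi_1$ does not depend on $\omega_{o(1)}$, we have $\mu_1=\eta$ and $w_1=0$.

Let $j\ge2$. Passing from $\mathcal F_{j-1}$ to $\mathcal F_j$ reveals $Q_{j-1}$ and the records with $\tau_{j-1}\le k<\tau_j$. None of these records is written at a visit to $o(j)$. Thus, everything revealed is a function of $\Pi_{j-1}$ and the data $\omega_i$ with $i\ne o(j)$. By Lemma 3.1, it is independent of $Q_j$ given $\mathcal F_{j-1}$. Hence, *$\mu_j$ is already determined by $\mathcal F_{j-1}$.*

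Given $\mathcal F_{j-1}$, the distribution $\mu_j$ is therefore fixed, while $v_{j-1}$ has distribution $\nu_{j-1}$. By (3), Minkowski's inequality, and Lemma 3.2,
$$w_j\le w_{j-1}+\frac4d\sqrt{I_j},\qquad I_j:=\mathbb E\,\mathrm{KL}(\mu_j\|\eta).$$
Since $\Pi_j$ is a function of $\Pi$ and the rotations are independent,
$$I_j=I(Q_j;\Pi_j,Q_{<j})\le I(Q_j;\Pi\mid Q_{<j}).$$
By the chain rule, $\sum_jI_j$ is at most the entropy of $\Pi$, which is at most $B$. The Cauchy–Schwarz inequality now gives $w_j\le4\sqrt{NB}/d$.

The event $\{D<j\}=\{\tau_j=V+1\}$ belongs to $\mathcal F_j$. On this event $\Pi_j=\Pi$, so $\hat v$ is determined by $\mathcal F_j$. Applying (2) given $\mathcal F_j$ proves (5). □

## 4 Methods with Cyclic Order

In this section, we find the optimal convergence ratio for least squares in cyclic order. For $0<q<1$ and $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, define
$$g_1(x)=\tfrac12\|x_1-Q_1v_0\|^2,\qquad g_j(x)=\tfrac12\|x_j-qQ_jx_{j-1}\|^2,\quad 2\le j\le N.\tag{6}$$
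Their sum has the form $\frac12\|(I-qU)x-b\|^2$ with $\|U\|\le1$. Its Hessian thus has eigenvalues in $[(1-q)^2,(1+q)^2]$, and its minimizer is given by $x_j^*=q^{j-1}v_j$.

If a construction uses fewer than $n$ variables, we *pad* it by adding $\frac12y^2$ for each remaining variable $y$. This preserves the eigenvalue bounds and $\|x^*\|$.

**Lemma 4.1** *Let Assumption 3.1 hold with $1\le NB\le2^{-12}d^2$. Let $T\ge0$ be an integer with $N\ge T+1/(1-q)$, and let $\Gamma=\sum_{j=T+1}^Nq^{2j-2}$. Then*
$$\Gamma\ge0.86\,q^{2T}\|x^*\|^2.\tag{7}$$
*Moreover, for every $\hat x$ that is a function of $\Pi$, there is a random variable $Y\ge0$ with $\mathbb EY\le1/16$ and*
$$\|\hat x-x^*\|^2\ge\Gamma\,\big(\mathbf 1_{\{D\le T\}}-Y\big).\tag{8}$$

*Proof* We have
$$\frac{\Gamma}{\|x^*\|^2}=\frac{q^{2T}-q^{2N}}{1-q^{2N}}\ge q^{2T}\big(1-q^{2(N-T)}\big)\ge q^{2T}(1-e^{-2}),$$
which gives (7). Write $\hat x_j=\|\hat x_j\|\hat v_j$ with $\|\hat v_j\|=1$. The distance from $x_j^*$ to the line spanned by $\hat v_j$ gives
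$$\|\hat x_j-x_j^*\|^2\ge q^{2j-2}\big(1-\langle\hat v_j,v_j\rangle^2\big).$$
Hence, (8) holds with
$$Y=\frac1\Gamma\sum_{j=T+1}^Nq^{2j-2}\,\mathbf 1_{\{D<j\}}\langle\hat v_j,v_j\rangle^2.$$
The hypothesis implies $d\ge64$, so the right-hand side of (5) is at most $1/16+1/8<1/4$. Thus, $\mathbb EY\le1/16$. □

**Theorem 4.1** *Let $\kappa>1$, let $T\ge1$ be an integer, and put*
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad N=T+\lceil\sqrt\kappa\,\rceil.$$
*Suppose that $1\le S\le2^{-14}n^2/(TN^4)$. There is a random least squares problem with $m=n$ components $f_i(x)=\frac12(\langle a_i,x\rangle-b_i)^2$ and $\kappa(f)\le\kappa$ such that every method with storage $S$ that makes $T$ cyclic passes satisfies, with probability at least $3/4$,*
$$\|\hat x-x^*\|\ge\tfrac45\,q^T\|x^*\|.\tag{9}$$

*Proof* Let $d=\lfloor n/N\rfloor\ge n/(2N)$. Each $g_j$ in (6) is a sum of $d$ components of the required form. List those of $g_N$ first, then those of $g_{N-1}$, and so on, and put the padding terms in the group of $g_1$. Then $\kappa(f)\le(1+q)^2/(1-q)^2=\kappa$.

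The stored record after the method has passed through group $j$ is a function of $Q_j$ and the stored record before that group. Treating each group as one component, we obtain an instance of Algorithm 1 with $\omega_j=Q_j$, $o(j)=j$, and $B=NTS$. The groups are visited in the order $N,N-1,\dots,1$ in every pass. Hence, $\tau_j$ falls in pass $j$ for $j\le T$, and $D=T$.

We have $NB\le2^{-12}d^2$ and $1/(1-q)\le\sqrt\kappa$, so Lemma 4.1 applies. By Markov's inequality, $Y\le1/4$ with probability at least $3/4$. In that case, (7) and (8) give (9), because $0.86\cdot\frac34>(\frac45)^2$. □

The condition number may grow with the dimension. For example, take $T=\lfloor\sqrt\kappa/5\rfloor$ with $\kappa\ge25$, so that $\frac45q^T>\frac12$. It follows that, with $n^{2-\gamma}$ bits of storage, $0<\gamma<1$, halving the error takes $\Omega(n^{\gamma/5})$ passes on some problems with $\kappa(f)=O(n^{2\gamma/5})$.

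The same argument bounds the number of rounds between two processors. A *turn* is a maximal run of consecutive visits to one component.

**Corollary 4.1** *Let $\kappa,T,q,N$ be as in Theorem 4.1, and suppose that $1\le B\le2^{-14}n^2/N^3$. There is a random problem with $m=2$ and $\kappa(f)\le\kappa$ such that every instance of Algorithm 1 with $B$ bits and at most $T$ turns satisfies (9) with probability at least $3/4$.*

*Proof* Take the same $d$. Let $f_1$ consist of the $g_j$ with odd $j$ and the padding, and let $f_2$ consist of the others. Then Assumption 3.1 holds and $NB\le2^{-12}d^2$. Each turn contains at most one of the $\tau_j$, so $D\le T$. Lemma 4.1 applies as before. □

## 5 Methods with Adaptive Order

The example in Theorem 4.1 exploits the order of the visits, and Tseng and Yun [1, Sect. 7] report better results with random permutations than with a fixed cycle. We now let the method choose each component from all that it has recorded. This includes independent sampling, random permutations, and greedy selection.

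**Theorem 5.1** *Let $m\ge2$, $\bar\kappa\ge8m$, and $N=\lceil6V/m+\sqrt{\bar\kappa/m}\,\rceil$. Suppose that $SV\le2^{-12}n^2/(m^2N^3)$. There is a random problem (1) with $\bar\kappa(f)\le\bar\kappa$ such that every instance of Algorithm 1 satisfies, with probability at least $3/4$,*
$$\|\hat x-x^*\|\ge\frac25\exp\Big(-\frac{17\,V}{\sqrt{m\bar\kappa}}\Big)\|x^*\|.\tag{10}$$

*Proof* Put
$$r=\lfloor m/2\rfloor,\qquad q=1-\sqrt{2m/\bar\kappa},\qquad d=\lfloor n/(rN)\rfloor,\qquad T=\lfloor2V/r\rfloor.$$
Then $q\ge1/2$, $d\ge n/(mN)$, and $T\le6V/m$.

Take $r$ independent copies of (6) on disjoint sets of variables. Give the odd terms of copy $c$ to $f_{2c-1}$ and its even terms to $f_{2c}$. Add the padding to $f_1$, and set $f_m=0$ if $m$ is odd. The terms within one component involve disjoint variables, so $\|\nabla^2f_i\|\le1+q^2\le2$. Hence, $\bar\kappa(f)\le2m/(1-q)^2=\bar\kappa$.

Each copy satisfies Assumption 3.1 and the hypotheses of Lemma 4.1. Let $D_c$ and $Y_c$ be its depth and its variable in (8). Since $\sum_cD_c\le V$, at least $r/2$ copies have $D_c\le T$. By Markov's inequality, $\sum_cY_c\le r/4$ with probability at least $3/4$. Summing (8) and (7) over the copies then yields
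$$\|\hat x-x^*\|^2\ge\frac{r\Gamma}{4}\ge0.21\,q^{2T}\|x^*\|^2.$$
Finally, $q\ge1/2$ implies $q\ge e^{-2(1-q)}$, so $q^T\ge\exp(-12\sqrt2\,V/\sqrt{m\bar\kappa})$. This proves (10). □

Thus, for fixed $m$, $\bar\kappa$, and small $\epsilon$, a method that extracts $o(n^2)$ bits per visit needs $\Omega(\sqrt{m\bar\kappa}\ln(1/\epsilon))$ visits to reach relative error $\epsilon$ when $n$ is large. The gradient table of [1] is far below this threshold. Even a full quasi-Newton matrix is covered if it is built from the recorded gradients.

## 6 Total Communication Analysis

In this section, we take $m=2$ and place no limit on the number of turns. The chain (6) is no longer hard, since its $N$ blocks can be sent one after another with about $Nd\le n$ numbers in total. We therefore close a short chain into a cycle, which must be traversed many times.

Let $p$ be even, and let $Q_1,\dots,Q_p$ be independent random rotations. Processor 1 holds those with odd index, and processor 2 holds those with even index. Put $Q_{j+p}=Q_j$ and $v_j=Q_jv_{j-1}$ for all $j\ge1$. We assume that $d\ge128$, write $h=\lfloor d/128\rfloor$, and denote absolute constants by $C$.

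The first lemma shows that the effect of $h$ bits decays geometrically along the cycle, however interactively they are exchanged.

**Lemma 6.1** *Let $M$ be a random variable with at most $2^h$ values. Suppose that, given $M$, the odd rotations are independent of the even rotations. Let $\nu_p$ be the distribution of $v_p$ given $M$ and $Q_{<p}$. Then*
$$\|\delta(\nu_p)\|_{L^2}\le C\big(2^{-p}+d^{-1/2}\big).$$

*Proof* For $j\le p$, let $\mathcal F_j$ be generated by $M$ and $Q_{<j}$. Define $\mu_j,\nu_j,w_j$ as in the proof of Proposition 3.1. Given $\mathcal F_{j-1}$, the rotations $Q_{j-1}$ and $Q_j$ are independent. Hence, $\mu_j$ is again determined by $\mathcal F_{j-1}$ for $j\ge2$.

Let $P_j$ be the conditional probability, given $Q_{<j}$, of the observed value of $M$. By Bayes' rule, $\mu_j\le\eta/P_j$, so $\mathrm{KL}(\mu_j\|\eta)\le\ln(1/P_j)$. Also,
$$\Pr\big(P_j<e^{-d/64}\big)\le2^he^{-d/64}\le e^{-d/128}.$$
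By Lemma 3.2, we have $W(\mu_j,\eta)\le1/2$ except with probability at most $e^{-d/128}$. Using (3) when this holds and $\delta\le2$ otherwise, we obtain
$$w_j\le\tfrac12w_{j-1}+\tfrac12d^{-1/2}+2e^{-d/256}.$$
Since $w_1\le2$, the result follows. □

To apply this lemma repeatedly, we let each processor privately replace its rotations, after every $h$ bits, by nearby ones that are again uniformly distributed.

**Lemma 6.2** *Let $0\le K<J$ be integers, and suppose that $\Pi$ has at most $Kh$ bits. For $Kp<j\le Jp$ and every unit vector $\hat v$ that is a function of $\Pi$,*
$$\|\langle\hat v,v_j\rangle\|_{L^2}\le CJ\Delta,\qquad\Delta:=2^{-p}+\sqrt{\frac{Jp^3\ln d}{d}}.\tag{11}$$

*Proof* Writing the records one bit at a time, we may assume that $S=1$. Split $\Pi$ into consecutive pieces $M_1,M_2,\dots$ of at most $h$ bits, with $M_k$ empty for $k>K$. Add to each processor's data a sequence of independent private seeds. Fix a $d^{-1/2}$-net of the sphere with at most $(3\sqrt d)^d$ points, and let $[y]$ be a nearest net point to $y$.

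We construct a list $Z_k$ and a unit vector $u_k$, for $0\le k\le J$, with the following properties.

(i) $Z_k$ contains $M_1,\dots,M_k$. Each of its entries is a function of the earlier entries and one processor's rotations and first $k$ seeds, the processor being determined by the earlier entries.

(ii) $u_k$ is a function of $Z_k$ and the rotations and first $k$ seeds of processor 2.

(iii) $(Z_k,u_k)$ takes at most $\exp(2kpd\ln d)$ values.

We start with $Z_0$ empty and $u_0=v_0$. Put $\Lambda=2Jpd\ln d$.

Suppose that $Z_k$ and $u_k$ are given. By (i), (ii), and the argument of Lemma 3.1, the two processors' data are independent given $Z_k$, and also given $(Z_k,u_k)$. Conditioning on $u_k$ as well as $Z_k$ does not change the distribution of processor 1's data.

Conditioning on an event of probability $P$ gives a distribution with relative entropy at most $\ln(1/P)$. Using Lemma 3.2 and its next seed, processor 1 couples its rotations to substitutes $Q_1',Q_3',\dots$ that are independent random rotations given $Z_k$. Processor 2 does the same given $(Z_k,u_k)$. For $k=0$, we take $Q_l'=Q_l$. Then $Q_1',\dots,Q_p'$ are independent random rotations given $(Z_k,u_k)$, and (iii) implies
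$$\mathbb E\|Q_l-Q_l'\|_F^2\le16\Lambda/d,\qquad1\le l\le p.\tag{12}$$

Define $v_0'=y_0=u_k$, $v_l'=Q_l'v_{l-1}'$, and $y_l=[Q_l'y_{l-1}]$, so that $\|y_l-v_l'\|\le l\,d^{-1/2}$. Set
$$Z_{k+1}=(Z_k,u_k,M_{k+1},y_1,\dots,y_{p-1}),\qquad u_{k+1}=y_p.$$
Properties (i)–(iii) hold for $k+1$, with each bit of $M_{k+1}$ counted as one entry.

Let $a_k$ be the $L^2$ norm of $\delta$ evaluated at the distribution of $u_k$ given $Z_k$. Given $(Z_k,u_k)$, Lemma 6.1 applies to the substitutes, with $M=M_{k+1}$ and starting vector $u_k$. The list $Z_{k+1}$ is a function of $Z_k$, $u_k$, $M_{k+1}$, and $Q'_{<p}$. The convexity of $\delta^2$ therefore gives
$$a_{k+1}\le C\big(2^{-p}+d^{-1/2}\big)+p\,d^{-1/2}\le C\Delta.\tag{13}$$

We next compare the two trajectories. Since rotations preserve length, for $1\le i\le p$,
$$\|v_{kp+i}-v_i'\|_{L^2}\le\|v_{kp}-u_k\|_{L^2}+\sum_{l=1}^i\|(Q_l-Q_l')v_{l-1}'\|_{L^2}.\tag{14}$$
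Let $l\ge2$. Condition on $Z_k$, on $u_k$, on all data of the processor that holds $Q_l$, and on $Q_1',\dots,Q_{l-2}'$. Then $Q_{l-1}'$ is still a random rotation, so $v_{l-1}'$ is uniform. By (12), the $l$th term of the sum is at most $4\sqrt\Lambda/d$.

For $l=1$, the term vanishes if $k=0$. If $k\ge1$, then $u_k$ is independent of $(Q_1,Q_1')$ given $Z_k$. Coupling $u_k$ to a uniform vector and using $\|Q_1-Q_1'\|\le2$, we bound the term by $2a_k+4\sqrt\Lambda/d$.

By (13), the sum in (14) is thus at most $C\Delta$. Since $\|u_{k+1}-v_p'\|\le\Delta$, induction on $k$ yields
$$\|v_{kp+i}-v_i'\|_{L^2}\le C(k+1)\Delta.$$
Finally, write $j=kp+i$ with $K\le k<J$ and $1\le i\le p$. Then $Z_k$ contains $\Pi$, and $v_i'$ is uniform given $Z_k$. Hence, $\|\langle\hat v,v_i'\rangle\|_{L^2}=d^{-1/2}\le\Delta$, and (11) follows. □

**Theorem 6.1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and $n\ge\kappa^3$, there is a random problem (1) with $m=2$ and $\kappa(f)\le\kappa$ such that every instance of Algorithm 1 with*
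$$B\le c\,\frac{n\sqrt\kappa}{\ln^2\kappa}$$
*satisfies $\|\hat x-x^*\|\ge\frac45\|x^*\|$ with probability at least $3/4$.*

*Proof* All estimates below are for sufficiently large $\kappa$. Let $q$ be as in Theorem 4.1, and put
$$p=2\lceil\log_2\kappa\rceil,\qquad d=\lfloor n/p\rfloor,\qquad J=\lceil\sqrt\kappa\,\rceil,\qquad K=\Big\lfloor\frac{\sqrt\kappa}{400p}\Big\rfloor.$$
For small enough $c$, we have $B\le Kh$. Since $n\ge\kappa^3$, the bound in (11) is $O(\kappa^{-3/4}\ln^{5/2}\kappa)$, and hence at most $\kappa^{-2/3}$.

Index the $p$ blocks of $x$ modulo $p$, and define the orthogonal matrix $U$ by $(Ux)_j=Q_jx_{j-1}$. Let $z_j$ have $v_j$ in block $j$ and zeros elsewhere, so that $z_j=U^jz_0$. Take
$$f(x)=\tfrac12\|(I-qU)x-z_0\|^2,$$
with the odd blocks of the residual and the padding assigned to $f_1$, and the even blocks to $f_2$. Then $\kappa(f)\le\kappa$ and $x^*=\sum_{j\ge0}q^jz_j$.

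Let $x^{(t)}=\sum_{j=0}^tq^jz_j$. Since $\sum_jq^j\le\sqrt\kappa$ and $q\le e^{-2/\sqrt\kappa}$,
$$\|x^*-x^{(Jp)}\|\le\sqrt\kappa\,e^{-2p}\le1.\tag{15}$$
For $0\le i<j\le Jp$, we have $\langle z_i,z_j\rangle=\langle z_0,z_{j-i}\rangle$. By Lemma 6.2 with no records and $K=0$, its $L^2$ norm is at most $\kappa^{-2/3}$. Hence,
$$\mathbb E\,\Big|\,\|x^{(t)}\|^2-\sum_{j=0}^tq^{2j}\Big|\le\kappa^{1/3},\qquad t\le Jp.\tag{16}$$
Moreover, $\sum_{j=0}^{Jp}q^{2j}\ge\sqrt\kappa/4-1$. By (15), (16), and Markov's inequality, $\|x^*\|\ge\kappa^{1/4}/3$ with probability at least $7/8$.

Write $\hat x=\|\hat x\|\hat u$ with $\|\hat u\|=1$. We use (16) for the terms of $x^*$ with $j\le Kp$, Lemma 6.2 for those with $Kp<j\le Jp$, and (15) for the rest. This gives
$$\|\langle\hat u,x^*\rangle\|_{L^2}\le\big(Kp+1+\kappa^{1/3}\big)^{1/2}+\kappa^{-1/6}+1\le\kappa^{1/4}/15.$$
Thus, $|\langle\hat u,x^*\rangle|\le\kappa^{1/4}/5$ with probability at least $8/9$.

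Both events occur with probability at least $3/4$, and then $|\langle\hat u,x^*\rangle|\le\frac35\|x^*\|$. The distance from $x^*$ to the line spanned by $\hat u$ is then at least $\frac45\|x^*\|$. □

## 7 Tightness of the Bounds

In this section, we compare the theorems with known methods. The data are scaled as in our examples, so that the component Hessians and linear terms have bounded norm and $\|x^*\|$ is bounded away from zero.

The Chebyshev iteration [25] makes one pass per step, stores a fixed number of vectors, and has relative error at most $2q^T$ after $T$ passes. For fixed $\kappa$ and $T$, rounding to $O(\ln n)$ bits per number keeps this error below $3q^T$. By Theorem 4.1, the best worst-case relative error therefore lies between
$$\tfrac45q^T\quad\text{and}\quad3q^T$$
for every storage size from order $n\ln n$ up to a small multiple of $n^2$. With $O(n^2\ln n)$ bits, one pass suffices to accumulate the normal equations to any fixed accuracy. Thus, both the ratio $q$ and the exponent 2 of the storage are optimal.

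The method of Lan, Li, and Zhou [26] matches the number of visits in Theorem 5.1 up to logarithmic terms, using component gradients alone.

For Theorem 6.1, an accelerated gradient method halves the error in $O(\sqrt\kappa\ln\kappa)$ steps, and it tolerates gradient errors that are inverse polynomial in $\kappa$ [27]. A gradient can be sent to this accuracy with $O(n\ln\kappa)$ bits. The total communication is therefore $n\sqrt\kappa$ up to powers of $\ln\kappa$.

## 8 Conclusions

We have shown that the accelerated rates for convex quadratic finite sums remain optimal when a method has complete access to each component it visits, as long as it retains a subquadratic number of bits. Below that threshold, no gradient table, variable metric, sketch, or preconditioner improves the worst-case rate. We have also shown that the square root of the condition number is unavoidable in the total communication between two processors.

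Several questions remain open. Our results require the dimension to be polynomially large in the other parameters, and we have not shown these polynomial factors to be necessary. Theorem 6.1 is proved only for constant accuracy, and it loses a factor $\ln^2\kappa$. Finally, Theorem 5.1 allows every order but uses components of high rank, while Theorem 4.1 uses single data points but a fixed order. We do not know whether the bound of Theorem 5.1 holds for single data points that are reshuffled in every pass.
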